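# Shuffled Actions Can Permanently Block Chain-of-Thought Learning in a Solvable Transformer Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Forner, Kühn, Thamm and Rosenow describe how a simplified one-block transformer learns to compose independently drawn permutations: its logic module acquires a mixed heuristic, which then guides attention to the correct action. We show that this mechanism can fail permanently when the actions are dealt from a shuffled deck. Our results concern population gradient flow on the exact cross-entropy of their model. A deck of $n$ cards creates a loss barrier where the attention on the correct action equals $1/n$.

For chains much longer than the vocabulary, with random permutations and order-one random initialization, at least an explicit positive fraction of seeds remains behind the barrier forever. An arbitrarily small fixed admixture of shuffled prompts also traps a positive fraction.

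When all sizes grow proportionally, we obtain the exact limiting failure probability for Latin-square vocabularies and zero logic initialization. In that setting, with independent actions, the best rollout accuracy during training tends to one in probability. If prompts instead use three quarters of the vocabulary without repetition, about 24% of seeds have vanishing accuracy at all times, at the default key/query scale. If they use the whole vocabulary, about 57% solve the task by avoiding the correct action and identifying it by elimination.

## 1 Introduction

To track a state through a chain of operations, a transformer must find each operation in its context and apply it. Each of these skills supplies the training signal for the other, so it is not obvious how learning starts.

Forner et al. [1] give an answer in a solvable model with one positional attention head and a linear logic module. Their mean-field theory follows the attention $A$ on the correct action, the teacher alignment $R$, and the off-target overlap $S$. The gap $R-S$ grows at a rate proportional to $A$, and a positive gap increases $A$. Even diffuse attention therefore starts a feedback loop in the right direction. They leave the robustness of this staged process open.

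The direction of the loop depends on the actions being independent. When they are dealt without replacement, an action seen at a wrong position is slightly *less* likely to occupy the right one. Each such correlation is tiny, but diffuse attention adds up $L-1$ of them, where $L$ is the chain length. Their sum can outweigh the correct position. The logic module then learns the negative of the teacher, and the loop drives attention away from the correct action. We prove that this reversal occurs with nonvanishing probability and is never undone.

**Main results and contributions.** All results concern the population loss.

1. At every size and for every vocabulary, shuffling creates an exact loss barrier (Theorem 1). If some cards remain undealt, no logic module can solve the task from behind it (Theorem 2).
2. For long chains with $N\le L^{1/40}$ states, we derive the limiting order-parameter dynamics from random initialization. They give a positive lower bound on the fraction of trapped seeds, even for prompt laws arbitrarily close to the independent one (Theorem 3).
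3. In the proportional limit of [1], with a Latin-square vocabulary and zero logic initialization, we determine the limiting law of the best rollout accuracy (Theorem 4). The same trapping probability holds for random vocabularies if the logic module starts from a nearly optimal predictor that ignores the actions (Proposition 5).

## 2 Related work

**Learning to retrieve.** The architecture and order parameters are those of [1]. Zucchet et al. [2] reduce a positional retrieval problem with independent tokens to two variables and identify the feedback between readout and attention. Our limiting equations are a counterpart of that reduction, with a new term that creates a saddle. Convergence guarantees are known for single-location regression [3], chain-of-thought state tracking [4], and fixed-offset RoPE heads [5]. Varre et al. [6] prove that attention becomes one-hot in a value–softmax model with logistic loss. These results describe successful retrieval or concentration, while ours quantify permanent failure.

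**Spurious valleys and seed dependence.** Disconnected sublevel sets are a familiar obstruction to descent [7]. The closest dynamical analogue is due to Du et al. [8], who show that a convolutional student reaches a sign-reversed spurious minimum with constant probability. Here the obstruction is created by the sampling law alone. Seed-dependent emergence of attention patterns has been observed empirically [9].

**Repetition and negative heads.** Repetition within a context can promote the emergence of retrieval [2, 10], and dealing from a deck suppresses repetition. Heads with jointly reversed attention and output signs appear in in-context regression [11]. Predicting absent tokens has been studied as a task in its own right [12]. In our setting that computation emerges although the target is always determined by a token that is present.

## 3 Problem and network setup

### 3.1 Permutation chains with shuffled actions

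Fix $N\times N$ permutation matrices $P_1,\dots,P_d$, not all equal. A prompt consists of $L\ge2$ actions $g_1,\dots,g_L\in[d]$ and an independent uniform state $s_0\in[N]$. The teacher sets $e_{s_t}=P_{g_t}e_{s_{t-1}}$. Each $s_{t-1}$ is then uniform and independent of the whole action sequence.

An *$n$-deck*, with $n\ge L$, contains $n/d$ copies of each action. We shuffle it and deal $L$ cards. The case $n=d$ is sampling without replacement, and $n=\infty$ denotes the independent sampling of [1]. We also allow mixtures of these laws. In all cases, for $i\ne j$,

$$
\Pr(g_i=k,\ g_j=k')=\frac{1-c}{d^2}+\frac cd\,\delta_{kk'},\qquad -\frac1{L-1}\le c\le0 . \tag{1}
$$

An $n$-deck has $c=-1/(n-1)$, and $c$ is averaged under mixing.

### 3.2 Network setup

Let $W=(W_Q,W_K)\in\mathbb R^{2d_h}$, and let $\Omega(m)$ rotate the $\nu$-th coordinate plane by $m\omega_\nu$. At step $t$ and current state $s$, the scores, attention weights and logits are

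$$
\ell_m=\frac{W_Q^\top\Omega(m-L)W_K}{\sqrt{d_h}},\qquad
\pi_{tj}=\frac{\exp \ell_{j-t}}{\sum_{i=1}^L\exp \ell_{i-t}},\qquad
z_t=\sum_{j=1}^L\pi_{tj}M_{g_j}e_s .
$$

The matrices $M_1,\dots,M_d$ form the logic module. Greedy decoding selects a maximal logit, with ties broken uniformly. Rollout accuracy is the probability that the last generated state equals $s_L$.

Our asymptotic results use the *standard head*:

- $d_h\asymp L$, and $\omega_\nu=2\pi\Theta^{-2(\nu-1)/d_h}$ for a fixed $\Theta>1$.
- The entries of $W(0)$ are i.i.d. from a fixed bounded, centered law of variance $\sigma^2>0$.

The main experiments of [1] use $\Theta=10^4$ and $\sigma^2=1/3$.

### 3.3 Training objective

Write $\operatorname{lse}(z)=\log\sum_r\exp z_r$, and let $p(z)$ be the softmax. The loss and its flow are

$$
\mathcal L=\frac1L\sum_t\mathbb E\big[\operatorname{lse}(z_t)-z_t\cdot P_{g_t}e_s\big],\qquad
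\frac{\mathrm d}{\mathrm d\tau}(W,M)=-dN\,\nabla\mathcal L .
$$

In the notation of [1], $d=d_g$ and $\tau=\eta\alpha$. On families of matrices we use

$$
\langle X,Y\rangle=\frac1{dN}\sum_k\operatorname{Tr}X_k^\top Y_k
$$

and its norm $\|\cdot\|$. The Euclidean norm is $|\cdot|$. Then

$$
\dot{\mathcal L}=-\|\dot M\|^2-|\dot W|^2/(dN). \tag{2}
$$

Since $\mathcal L\ge0$, the flow exists for all time.

## 4 Macroscopic order parameters and the attention barrier

### 4.1 Order parameters

Split $M_k=B+D_k$ and $P_k=\bar P+Q_k$, where $B$ and $\bar P$ are the averages over $k$. Define

$$
A=\frac1L\sum_t\pi_{tt},\qquad G=\langle Q,D\rangle,\qquad \theta=c+(1-c)A .
$$

The overlaps $R$ and $S$ of [1] are the averages of $N^{-1}\operatorname{Tr}P_k^\top M_{k'}$ over $k=k'$ and $k\ne k'$, respectively. Hence $G=(1-1/d)(R-S)$.

The effective signal $\theta$ changes sign at

$$
A_*=\frac{-c}{1-c}.
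$$

This threshold is $1/n$ for an $n$-deck and zero for independent actions.

Let $q$ be the largest entry of $\bar P$, and let $H$ be the average entropy of its columns. Thus $H$ is the infimum of the loss over predictors that ignore the actions. We have $H\ge\log(1/q)$ and $1-q\le\|Q\|^2\le1$.

### 4.2 Exact loss and barrier

For families $X,Y$ with zero mean, (1) gives

$$
\mathbb E[X_{g_i}e_s\cdot Y_{g_j}e_s]=\big(c+(1-c)\delta_{ij}\big)\langle X,Y\rangle. \tag{3}
$$

Put $\xi_t=\sum_j\pi_{tj}D_{g_j}e_s$. Applying (3) to the linear part of the loss yields

$$
\mathcal L=H+\mathbb E\,\mathrm{KL}\big(\bar Pe_s\,\|\,p(Be_s)\big)+V-\theta G, \tag{4}
$$

where

$$
V=\frac1L\sum_t\mathbb E\big[\operatorname{lse}(Be_s+\xi_t)-\operatorname{lse}(Be_s)\big].
$$

Since $\mathbb E[\xi_t\mid s]=0$, Jensen's inequality gives $V\ge0$.

**Theorem 1 (barrier).** *Consider any continuous path of attention weights and logic matrices along which $\mathcal L$ does not increase. Once $\mathcal L<H$, the quantities $A-A_*$ and $R-S$ have the same nonzero sign and keep it forever. Conversely, every attention pattern with $A\ne A_*$ admits a logic module with $\mathcal L<H$.*

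*Proof.* By (4), $\mathcal L<H$ forces $\theta G>0$, so neither factor can cross zero. For the converse, take $D=\theta Q$. The Hessian of $\operatorname{lse}$ is at most the identity, so $V\le\theta^2\|Q\|^2/2$, whereas $\theta G=\theta^2\|Q\|^2$. Choose $B$ to make the KL term small enough. ∎

We call a run *trapped* once $\mathcal L<H$ and $A<A_*$. The next theorem limits what it can subsequently achieve.

**Theorem 2 (performance behind the barrier).** *For an $n$-deck with $L<n<\infty$, put*

$$
\chi=\frac{L(N-1)}{(n-L)(n-1)} .
$$

*For any positive attention weights with $A\le1/n$ and any logic module:*

*(a) $\mathcal L\ge H-\log(1+\chi)$.*

*(b) If $\mathcal L\le H$, a rollout sampled from the softmax probabilities ends correctly with probability at most $q+3\sqrt\chi$.*

*(c) Greedy decoding produces the entire chain correctly with probability at most $2/3+q$.*

The proof is in Appendix A. Neither theorem uses RoPE, so a richer positional encoding cannot remove the barrier.

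### 4.3 Training dynamics

We now ask whether random initialization leads into the trap. Suppose $-Lc\to\kappa\in[0,1]$. For a single deck, $\kappa$ is the limiting fraction of cards dealt. For $\kappa>0$, define

$$
\varphi_\kappa(a)=\operatorname{sign}(a-\kappa)\sqrt{2\Big(\log\frac a\kappa+\frac\kappa a-1\Big)} .
$$

For independent standard Gaussians $X,Y$ and a logic initialization scale $\sigma_M\ge0$, set

$$
F(\kappa)=\Pr\Big[\sqrt2\,\sigma\sigma_MY+\varphi_\kappa\big(\exp(\sigma^2X-\sigma^4/2)\big)<0\Big],\qquad F(0)=0 .
$$

Note that $F(\kappa)>0$ for every $\kappa>0$.

**Theorem 3 (long chains).** *Let $L\to\infty$ with $d\asymp N=\lfloor L^\gamma\rfloor$, where $0<\gamma\le1/40$. Assume $q\le N^{-9/10}$ and $-Lc\to\kappa$. Use the standard head. Independently, draw the entries of $M(0)$ i.i.d. from a fixed bounded, centered law of variance $\sigma_M^2$.*

*(a) If $\kappa>0$, then with probability at least $F(\kappa)-o(1)$,*

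$$
\mathcal L<H,\qquad R<S,\qquad A<A_*\qquad\text{for all }\tau\ge LN^{3/4}.
$$

*(b) For every fixed $\Lambda$, with probability at least $1-F(\kappa)-o(1)$, the attention reaches $A\ge\Lambda/L$ at some time.*

Uniformly random permutations satisfy the assumption on $q$ with high probability, since each entry of $d\bar P$ is binomial with bounded mean. For a single deck with $0<\kappa<1$, we have $\chi=O(N/L)$. A trapped model therefore never gains more than $O(N/L)$ nats from reading the actions, and its sampled rollout accuracy vanishes.

The theorem also shows that escape with probability tending to one does not extend to any total-variation neighborhood of the independent law. Fix $\varepsilon>0$. With probability $\varepsilon$, deal the prompt from the smallest deck with $n\ge L$, and otherwise draw it independently. Then $\kappa=\varepsilon$, so a positive fraction of seeds is trapped.

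**Interpretation.** Put $a=LA$ and $b\simeq\sqrt{2\sigma^2dN}\,G$. Appendix C proves that, in rescaled time, these converge to a solution of

$$
a'=a^2b,\qquad b'=a-\kappa . \tag{5}
$$

For independent actions $b$ always increases, and an unlucky start is eventually corrected. For $\kappa>0$ there is a saddle at $(\kappa,0)$, with stable manifold $b=-\varphi_\kappa(a)$. Below that curve, negative alignment and avoidance of the correct action reinforce each other. The number $F(\kappa)$ is the initial probability of that region.

## 5 Final rollout accuracy

We turn to the proportional limit $d\asymp N\asymp L\asymp d_h$ of [1]. A *Latin-square vocabulary* has $d=N$ and exactly one action taking any given state to any other given state, including itself. The regular action of any group of order $N$ is an example. With $\Phi$ the standard normal distribution function, define

$$
F_0(\kappa)=\Phi\!\left(\frac{\log\kappa}{\sigma^2}+\frac{\sigma^2}{2}\right).
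$$

This is $F(\kappa)$ at $\sigma_M=0$.

**Theorem 4 (exact failure probability).** *Use a Latin-square vocabulary, the standard head and $M(0)=0$. Let $N\asymp L\to\infty$, and let $\mathcal R$ be the supremum of the greedy rollout accuracy over all training times.*

*(a) For independent actions, $\mathcal R\to1$ in probability.*

*(b) For actions drawn without replacement, with $L/N\to\kappa\in(0,1)$,*

$$
\Pr\Big[\mathcal R\le\frac1{N-L}\Big]\to F_0(\kappa),\qquad \Pr[\mathcal R=1]\to1-F_0(\kappa).
$$

*At every finite size with $L<N$, a run with $A(0)<1/N$ has next-token accuracy exactly zero for all $\tau>0$.*

*(c) For actions drawn without replacement and $L=N$, $\Pr[\mathcal R=1]\to1$. With probability tending to $\Phi(\sigma^2/2)>1/2$, the run attains perfect accuracy although $A<1/L$ and $R<0$ for all $\tau>0$. On independent test prompts, such a run has next-token accuracy at most $N!/N^N$ for all $\tau>0$.*

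The proof is in Appendix D. At $\sigma^2=1/3$ the formula gives:

| $\kappa$ | 0.5 | 0.75 | 0.9 | 1 |
|---|---|---|---|---|
| $F_0(\kappa)$ | 0.028 | 0.243 | 0.441 | 0.566 |

For every fixed $\kappa>0$, $F_0(\kappa)$ tends to one as $\sigma$ grows.

Parts (b) and (c) describe the same circuit: it applies the action that receives the *least* attention. When some cards are undealt, that action is absent from the prompt and is always wrong. When all cards are dealt, the head can single out the right action by avoiding it. Perfect accuracy at every step is then compatible with below-chance attention and negative teacher alignment.

The trapping probability does not depend on the Latin-square symmetry.

**Proposition 5.** *Let $d\asymp N\asymp L\to\infty$, with any vocabulary satisfying $q\le1/2$ and an $n$-deck with $L/n\to\kappa\in(0,1)$. Use the standard head, and initialize every $M_k$ at the entrywise logarithm $\log(\bar P+L^{-3}/N)$. The probability that $A<1/n$ at all times tends to $F_0(\kappa)$. On that event, $\mathcal L\ge H-O(1)$ at all times.*

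## 6 Discussion

**Summary.** The mixed heuristic of [1] is driven by the signal $c+(1-c)A$. Independence makes this signal positive for every attention pattern. Correlations of order $-1/L$ allow it to change sign, and a loss barrier makes the resulting choice permanent. The teacher and the architecture are unchanged, yet the seed now decides between retrieval, failure and elimination.

**Limitations.** Our results restrict extensions of [1] and do not contradict its experiments, which use independent actions. We study population gradient flow, and finite or noisy steps might cross the barrier. Order-one random logic initialization is covered only for long chains. We have not proved the corresponding result in the proportional limit, and the exponent $1/40$ is not optimized. Theorem 3(b) establishes escape from the initial attention scale, not convergence. The success statements of Theorem 4 concern the best checkpoint, while its failure statements hold at all times.

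## Appendix A: Performance behind the barrier

We prove Theorem 2.

**Loss.** Let

$$
\theta_0=c+\frac{1-c}{L}=\frac{n-L}{L(n-1)},\qquad \lambda=\frac\theta{\theta_0}\in\Big[-\frac L{n-L},\,0\Big],
$$

and define

$$
\varrho=\bar Pe_s+\frac\lambda L\sum_jQ_{g_j}e_s .
$$

At $\lambda=-L/(n-L)$, this is the law of the next state under a uniformly chosen undealt card. By convexity it is a probability vector throughout the range of $\lambda$.

By (3), replacing the target $P_{g_t}e_s$ by $\varrho$ leaves the averaged linear term of the loss unchanged. Since also $\mathbb E[\varrho\mid s]=\bar Pe_s$,

$$
\mathcal L=H-\mathbb E\,\mathrm{KL}(\varrho\,\|\,\bar Pe_s)+\frac1L\sum_t\mathbb E\,\mathrm{KL}(\varrho\,\|\,p(z_t)). \tag{6}
$$

Equation (1) gives $\operatorname{Var}(\varrho_r\mid s)=\lambda^2\theta_0\bar P_{rs}(1-\bar P_{rs})$. The expected chi-square divergence of $\varrho$ from $\bar Pe_s$ is therefore at most $\lambda^2\theta_0(N-1)\le\chi$. By Jensen's inequality, the first expected divergence in (6) is at most $\log(1+\chi)$. This proves (a).

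**Sampled rollouts.** If $\mathcal L\le H$, both divergence terms in (6) are at most $\chi$. By Pinsker's inequality, some step $t$ satisfies

$$
\mathbb E\|p(z_t)-\bar Pe_s\|_1\le2\sqrt{2\chi}.
$$

Fix the actions, and let $m_r$ be the maximum of $p(z_t)_r$ over current states. Whatever $s_0$ is, step $t$ outputs $r$ with probability at most $m_r$. The remaining rollout depends on $s_0$ only through $r$, while $s_0\mapsto s_L$ is a bijection. The accuracy is therefore at most

$$
\frac1N\sum_rm_r\le q+\frac1N\sum_s\|p(z_t)-\bar Pe_s\|_1 .
$$

Averaging over the actions proves (b).

**Greedy chains.** Since $A<1/L$, there are $t,j$ with $\pi_{tj}>\pi_{tt}>0$. Consider three slots: position $t$, position $j$, and the first undealt card, which has weight zero. Condition on $s=s_{t-1}$, on the unordered three cards in these slots, and on all other cards. Realize tie-breaking by a random priority order and condition on that too.

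With probability at least $1-3q$, the three cards send $s$ to distinct states. Assume they do. For two of these cards, with actions $k,k'$, put

$$
\Delta_{kk'}=(M_k-M_{k'})e_s\cdot(P_k-P_{k'})e_s .
$$

Swap them between slot $t$ and a slot of weight $w$. If the prediction is correct both before and after the swap, adding the two logit inequalities gives $(\pi_{tt}-w)\Delta_{kk'}>0$. The inequality is strict because a fixed priority order cannot resolve the same tie in both directions.

The factor $\pi_{tt}-w$ has opposite signs for the two other slots. Each of the three pairs of cards thus yields a swap with an error on at least one side. Each arrangement takes part in only two swaps, so at least two of the six equally likely arrangements are errors. Step $t$ is wrong with probability at least $(1-3q)/3$, which proves (c). ∎

## Appendix B: Estimates for the RoPE head

Constants $C$ are independent of $L$. Write $W_0=W(0)$, $a_0=LA(0)$ and $f_m=\nabla\ell_m(W_0)$. Call the set of weights

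$$
W=W_0+u\,\frac{f_0}{|f_0|^2}+w,\qquad |u|\le\tfrac14\log L,\qquad |w|\le L^{-1/10}, \tag{7}
$$

the *tube*. Inside it the scores can be linearized, as in lazy training [15].

**Lemma 6.** *For the standard head, $a_0$ converges in law to $\exp(\sigma^2X-\sigma^4/2)$, and $|f_0|^2\to2\sigma^2$ in probability. With probability tending to one, the following hold uniformly in the tube and for all $M$.*

1. *$LA=a_0e^u(1+o(1))$, $\ |\pi_t|^2\le C/L$, and $\|\pi_t\|_\infty\le L^{-3/4+o(1)}$.*
2. *For a fixed $\delta>0$, if $|u|=\frac14\log L$, then $\operatorname{sign}(u)\log(\pi_{tt}/\pi_{tj})\ge\delta\log L$ for all $j\ne t$.*
3. *$|\nabla_WA-Af_0|\le AL^{-1/2+o(1)}$.*
4. *$\|\nabla_DV\|\le C\|D\|/L$ and $|\nabla_WV|\le\|D\|^2L^{-5/4+o(1)}$.*

Here $\nabla_D$ is the gradient for $\langle\cdot,\cdot\rangle$ on families with zero mean.

*Proof.* Let $h=d_h/2$ and $K(m)=h^{-1}\sum_\nu\cos(m\omega_\nu)$.

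**The kernel.** Van der Corput's test [13] states that if $|\psi''|\asymp\lambda$ on an interval of length $h$, then $|\sum_\nu e^{2\pi i\psi(\nu)}|\le C(h\lambda^{1/2}+\lambda^{-1/2})$. For $\psi(x)=m\Theta^{-x/h}$ we have $\lambda\asymp|m|/h^2$, so

$$
|K(m)|\le C|m|^{-1/2}\qquad(1\le|m|\le2L). \tag{8}
$$

For each fixed $m\ne0$, $K(m)\to\int_0^1\cos(2\pi m\Theta^{-x})\,\mathrm dx<1$. Hence, for large $L$, $1-K(m)$ is bounded below by a positive constant throughout the range of (8).

**Initialization.** Each $\ell_m(W_0)$ is a sum of $h$ independent centered terms of size $O(L^{-1/2})$. The covariance of $\ell_m$ and $\ell_{m'}$ is $\sigma^4K(m-m')$. In particular, $\ell_0$ converges in law to $\sigma^2X$.

Also, $f_m\cdot f_0=d_h^{-1}\sum_\nu r_\nu\cos(m\omega_\nu)$, where $r_\nu$ is the sum of the four squared weights in plane $\nu$. Hoeffding's inequality gives, with high probability and for all $|m|<L$,

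$$
|\ell_m(W_0)|\le C\sqrt{\log L},\qquad f_m\cdot f_0=2\sigma^2K(m)+O\big(\sqrt{\log L/L}\big).
$$

Expanding the log moment generating functions of the summands gives, for $v\in\{1,2\}$,

$$
\mathbb Ee^{v\ell_m}=e^{v^2\sigma^4/2}+O(L^{-1/2}),\qquad
|\operatorname{Cov}(e^{v\ell_m},e^{v\ell_{m'}})|\le C\big(|K(m-m')|+L^{-1/2}\big).
$$

By (8), sums over intervals of offsets have variance $O(L^{3/2})$. Apply Chebyshev's inequality to blocks of length $\varepsilon L$, sandwich each window between unions of blocks, and let $\varepsilon\downarrow0$. With high probability, every softmax denominator is $Le^{\sigma^4/2}(1+o(1))$, and $\sum_me^{2\ell_m}\le CL$. The limit of $a_0$ follows.

**Inside the tube.** The scores are bilinear, with Taylor remainder $O(|W-W_0|^2/\sqrt{d_h})$. Thus, uniformly in $m$,

$$
\ell_m(W)=\ell_m(W_0)+uK(m)+o(1).
$$

For $|m|>\log^3L$, (8) gives $uK(m)=o(1)$. Each of the remaining $O(\log^3L)$ offsets has $e^{\ell_m(W)}\le L^{1/4+o(1)}$. The denominators are therefore unchanged up to a factor $1+o(1)$, and item 1 follows. Item 2 follows from $\ell_0-\ell_m=u(1-K(m))+O(\sqrt{\log L})$.

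**Gradients.** The large sieve [14] states that, for points $x_\nu$ that are $\Delta$-separated modulo one and $y$ supported on $J$ consecutive integers,

$$
\sum_\nu\Big|\sum_my_me^{2\pi imx_\nu}\Big|^2\le(J+\Delta^{-1})|y|^2 .
$$

The points $\omega_\nu/2\pi$ are $1/(CL)$-separated, and all coordinates of $W$ are bounded in the tube. Hence

$$
\Big|\sum_my_m\nabla\ell_m(W)\Big|^2=\frac1{d_h}\sum_\nu r_\nu(W)\Big|\sum_my_me^{im\omega_\nu}\Big|^2\le C|y|^2. \tag{9}
$$

Now $\nabla\pi_{tt}=\pi_{tt}\big(\nabla\ell_0-\sum_j\pi_{tj}\nabla\ell_{j-t}\big)$, and $|\nabla\ell_0-f_0|\le C\log L/\sqrt L$. Together with (9) and item 1, this proves item 3.

For any family $Z$ with zero mean, (3) and $-1\le c\le0$ give

$$
\mathbb E\Big|\sum_jy_jZ_{g_j}e_s\Big|^2\le2|y|^2\|Z\|^2. \tag{10}
$$

Moreover,

$$
\langle\nabla_DV,Z\rangle=\frac1L\sum_t\mathbb E\Big[\big(p(Be_s+\xi_t)-p(Be_s)\big)\cdot\sum_j\pi_{tj}Z_{g_j}e_s\Big]. \tag{11}
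$$

Softmax is 1-Lipschitz, so Cauchy–Schwarz and (10) prove the first bound in item 4.

The derivative of the $t$-th summand of $V$ with respect to $\pi_{tj}$ is

$$
\zeta_j=\mathbb E\big[(p(Be_s+\xi_t)-p(Be_s))\cdot D_{g_j}e_s\big].
$$

Testing against unit vectors and using (10) gives $|\zeta|\le2|\pi_t|\|D\|^2$. The gradient with respect to the scores has entries $\pi_{tj}(\zeta_j-\pi_t\cdot\zeta)$, so its norm is at most $2\|\pi_t\|_\infty|\zeta|$. Item 1 and (9) finish the proof. ∎

**Coordinates along the flow.** Put $\Gamma=(1-c)dN|f_0|^2$. Define $u$ by $u(0)=0$ and $\dot u=\Gamma GA$, and define $w$ by the equality in (7). From (4),

$$
\dot D=\theta Q-\nabla_DV,\qquad
\dot w=dN\big[(1-c)G(\nabla_WA-Af_0)-\nabla_WV\big]. \tag{12}
$$

With $a=LA$, $b=\sqrt\Gamma\,G$ and $x=\sqrt\Gamma\,\tau/L$, we obtain the exact equations

$$
\frac{\mathrm du}{\mathrm dx}=ab,\qquad
\frac{\mathrm db}{\mathrm dx}=L\theta\|Q\|^2-L\langle Q,\nabla_DV\rangle. \tag{13}
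$$

Below we work on the event of Lemma 6.

## Appendix C: Differential equations and trapping for long chains

We prove Theorem 3.

**The limiting system.** For $\kappa>0$, $\varphi=\varphi_\kappa$ is a smooth bijection from $(0,\infty)$ to $\mathbb R$ with positive derivative, and $\varphi\,\partial_a\varphi=(a-\kappa)/a^2$. With $\mu=a^2\partial_a\varphi>0$, system (5) becomes

$$
(b+\varphi)'=\mu\,(b+\varphi),\qquad (b-\varphi)'=-\mu\,(b-\varphi).
$$

This is a linear saddle up to a time change. If $b+\varphi>0$ initially, $a$ reaches every large value in finite time. If $b+\varphi<0$, then $a$ stays bounded and the orbit enters the open, forward invariant region $\{a<\kappa/5,\ b<-2\}$.

For $\kappa=0$, the quantity $\log a-b^2/2$ is conserved. Thus $b'=a$ is bounded below by a positive constant, and every orbit reaches arbitrarily large $a$.

**Initial conditions.** The variable $G(0)=\langle Q,M(0)\rangle$ is a sum of independent centered terms of size $O(1/(dN))$. Its variance is $\sigma_M^2\|Q\|^2/(dN)$, and $\|Q\|\to1$. The central limit theorem and Lemma 6 give

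$$
(a_0,b_0)\Rightarrow\big(\exp(\sigma^2X-\sigma^4/2),\ \sqrt2\,\sigma\sigma_MY\big).
$$

The stable manifold has probability zero under this law. At an arbitrarily small cost in probability, we may restrict $(a_0,b_0)$ to a compact subset of $(0,\infty)\times\mathbb R$ that avoids it. Enlarge $\Lambda$ so that it exceeds, by at least one, all these $a_0$ and all values of $a$ on their bounded orbits. Constants may now depend on the compact set and on $\Lambda$.

**Control up to time $T=LN^{3/4}$.** Stop the flow at $T$, or earlier if $a=\Lambda$, $\|D\|=N^{4/5}$, or one of the bounds in (7) is attained. Until then $|\theta|\le C/L$ and $|G|\le N^{4/5}$. We show that only $\tau=T$ or $a=\Lambda$ can cause the stop.

By (12), Lemma 6 and $N\le L^{1/40}$,

$$
|w|\le CTN^{2+8/5}L^{-5/4+o(1)}=o(L^{-1/10}).
$$

The bound $a\le\Lambda$ gives $u\le C$. Also $|\frac{\mathrm d}{\mathrm d\tau}e^{-u}|\le C\Gamma|G|/L$, so $e^{-u}\le CN^{71/20}=o(L^{1/4})$. The flow therefore stays strictly inside the tube.

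To control $D$, let $M^\circ$ have every matrix equal to the entrywise logarithm $\log(\bar P+1/(NL))$. Its loss is at most $H+1/L$ for every $W$, and $\|M(0)-M^\circ\|^2\le CN\log^2L$. Convexity in $M$ gives

$$
\frac12\frac{\mathrm d}{\mathrm d\tau}\|M-M^\circ\|^2\le H+\frac1L-\mathcal L .
$$

Integrating, and using that $\mathcal L$ does not increase, yields

$$
\mathcal L(\tau)\le H+\frac1L+\frac{CN\log^2L}{\tau}. \tag{14}
$$

For $\tau\ge\sqrt L$, (4) and (14) bound the KL term of each individual state by $CN^2\log^2L/\sqrt L=o(N^{-2})$. By Pinsker's inequality, every entry of $p(Be_s)$ is then at most $q+1/N$.

Samples without replacement are negatively associated [16]. In particular, the moment generating function of a sum with nonnegative weights is at most that for independent samples, so Hoeffding's inequality applies. The same tail bound then holds for mixtures. The entries of $D$ are at most $\sqrt{dN}\|D\|\le CN^{9/5}$ in absolute value, and $|\pi_t|^2\le C/L$. Hence

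$$
\Pr(\|\xi_t\|_\infty>1)\le2N\exp(-L^{9/10}).
$$

Outside this event, the softmax Jacobian on the segment from $Be_s$ to $Be_s+\xi_t$ has norm at most $e^2(q+1/N)$. On the event, the integrand of (11) is at most $2\sqrt{dN}\|Z\|$. Equations (10) and (11) now give

$$
\|\nabla_DV\|\le\frac{C(q+1/N)N^{4/5}}L+o(L^{-2})=o(1/L)\qquad(\tau\ge\sqrt L). \tag{15}
$$

On $[0,\sqrt L]$, Lemma 6 shows that $D$ moves by at most $CN^{4/5}/\sqrt L=o(1/N)$. Afterwards $\|\dot D\|\le C/L$. Therefore

$$
\|D\|\le C\sqrt N+CT/L=o(N^{4/5}),
$$

as required.

**Convergence to (5).** During $[0,\sqrt L]$, the quantities $x$, $b$ and $u$ change by $o(1)$. Afterwards, (13), (15) and Lemma 6 give, uniformly until the stop,

$$
\frac{\mathrm du}{\mathrm dx}=ab,\qquad \frac{\mathrm db}{\mathrm dx}=a-\kappa+o(1),\qquad a=a_0e^u(1+o(1)). \tag{16}
$$

By Gronwall's inequality, $(a,b)$ follows (5) up to $o(1)$ along every compact piece of a limiting orbit, until the stop. Time $T$ corresponds to $x\to\infty$. Runs starting above the stable manifold, and all runs when $\kappa=0$, therefore reach $a=\Lambda$. This proves (b).

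**Entering the trap.** Suppose the run starts below the stable manifold. By compactness, at some fixed $x_1>0$ it has $a\le\kappa/4$ and $b\le-1$. While $b<0$, the variable $u$ decreases. Then (16) gives $a\le\kappa/3$ and $\mathrm db/\mathrm dx\le-\kappa/2$, so $b$ stays negative. These bounds persist until $T$.

On $[T/2,T]$, (12) and (15) consequently give $\|\dot D\|\ge\kappa/(2L)$. Combining (2) with (14) at time $T/2$,

$$
\mathcal L(T)\le H+\frac{1+CN^{1/4}\log^2L-\kappa^2N^{3/4}/8}{L}<H .
$$

Finally, $A(T)\le\kappa/(3L)<A_*$. Theorem 1 proves (a). ∎

## Appendix D: Rollout accuracy in the proportional limit

### D.1 Proof of Theorem 4

**Symmetry.** For each state $s$, arrange the vectors $M_ke_s$ as columns of a matrix, indexed by the state to which action $k$ sends $s$. The loss is the average over $s$ of one common function of these matrices. That function is invariant under simultaneous permutation of rows and columns, and its gradient has zero column sums.

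At $M=\beta Q$, each matrix equals $\beta(I-\mathbf 1\mathbf 1^\top/N)$, so the gradient is again a multiple of $Q$. By uniqueness of the flow, $M(\tau)=\beta(\tau)Q$. Consequently $R=G=(1-1/N)\beta$. Up to a common constant, the logits are

$$
z_{t,r}=\beta\sum_{j:\ P_{g_j}e_s=e_r}\pi_{tj}. \tag{17}
$$

Initially $\mathcal L=\log N=H$ and $\dot M=\theta Q$. If $\theta(0)\ne0$, the loss is below $H$ for all $\tau>0$. By Theorem 1, $\beta$ and $\theta$ keep the sign of $\theta(0)$ forever.

**Failure.** Without replacement, $\theta(0)<0$ means $A(0)<1/N$. By Lemma 6, its probability tends to

$$
\Pr[\sigma^2X-\sigma^4/2<\log\kappa]=F_0(\kappa).
$$

If also $L<N$, the maximizers of (17) are exactly the $N-L$ states reached by undealt actions. The next-token accuracy is zero. The last token of a rollout is uniform among $N-L$ states, so the rollout accuracy is at most $1/(N-L)$. At $\tau=0$ it equals $1/N$.

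**Separation of the correct position.** Set $\kappa=0$ in case (a) and $\kappa=1$ in case (c). At an arbitrarily small cost in probability, restrict $a_0$ to a compact subset of $(0,\infty)\setminus\{\kappa\}$. For large $L$, $u$ is then monotone, with the sign of $a_0-\kappa$.

Stop when a bound in (7) is attained or $|\beta|=L^{-1/2}$. Until then $A\ge L^{-5/4}/C$ and $\|D\|\le|\beta|$. Equation (12) and Lemma 6 give

$$
|\dot w|\le L^{-1/2+o(1)}|\dot u|,
$$

so $w$ cannot cause the stop. By (13), $\mathrm db/\mathrm dx=a-\kappa+o(1+a)$. Since $a_0e^u$ moves away from $\kappa$,

$$
\frac{1+a}C\le\frac{\mathrm d|b|}{\mathrm dx}\le C(1+a),\qquad \frac{\mathrm d|u|}{\mathrm dx}=a|b| .
$$

Thus $\mathrm d(b^2)/\mathrm d|u|\le C(1+1/a)\le CL^{1/4}$. Because $\Gamma\asymp L^2$, we get $|\beta|\le L^{-7/8+o(1)}$, so $\beta$ cannot cause the stop either.

Finally, $|b|\ge x/C$ implies $|\mathrm de^{-u}/\mathrm dx|\ge x/C$. The flow therefore reaches $|u|=\frac14\log L$ in finite time. We evaluate the model at that time, using item 2 of Lemma 6.

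**Retrieval.** If $u>0$, then $\beta>0$ and $\pi_{tt}\ge L^\delta\pi_{tj}$ for all $j\ne t$. Without replacement, each sum in (17) has at most one term. Every prediction is then correct, which completes (b).

With independent actions, no action occurs more than $\log L$ times in a prompt, except with probability at most $N\big(eL/(N\log L)\big)^{\log L}=o(1)$. On the remaining prompts every prediction is correct. This proves (a).

**Elimination.** Let $L=N$. The case $u>0$ has just been treated. If $u<0$, then $\beta<0$ and $\pi_{tt}$ is the unique smallest weight in every row. Each sum in (17) has exactly one term, so every prediction is again correct. This case has limiting probability $F_0(1)=\Phi(\sigma^2/2)$.

On a test prompt that omits some action, a model with $\beta<0$ selects an omitted action and is wrong. An independent prompt contains every action with probability $N!/N^N$. This proves (c). ∎

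### D.2 Proof of Proposition 5

We have $D(0)=0$ and $H\le\mathcal L(0)\le H+L^{-3}$. Restrict $a_0$ as above. Let $\tau_1$ be the first time at which $\mathcal L=H-L^{-3}$.

On $[0,\min(1,\tau_1)]$, (2) and Cauchy–Schwarz give

$$
|W-W_0|\le CL^{-1/2},\qquad \|D\|\le CL^{-3/2}.
$$

Apply Lemma 6 with $u=0$. On this interval $\theta$ keeps its initial sign and $|\theta|\ge1/(CL)$. Since $\|Q\|^2\ge1/2$, (12) gives $\|\dot D\|\ge1/(CL)$. By (2), $\min(1,\tau_1)\le C/L$, so $\tau_1<1$.

Theorem 1 preserves the sign of $\theta$ from $\tau_1$ on. That sign is negative with probability tending to $F_0(\kappa)$. The loss bound is Theorem 2(a), with $\chi=O(1)$. ∎
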